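# DISTRIBUTION FUNCTION ESTIMATION ON AN INTERVAL: SMOOTHING AT A DOUBLY EXPONENTIALLY SMALL WORST-CASE COST IN MISE

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- For a non-uniform distribution function that is twice continuously differentiable on a known compact interval, the boundary kernel estimator with optimal bandwidth improves on the mean integrated squared error (MISE) of the empirical distribution function by an amount of order $n^{-4/3}$. This conclusion is not uniform in the distribution. We construct a data-driven proper distribution function estimator whose gain is of larger order at each of these distributions. For all $n$ above an absolute (very large) constant and every distribution on the interval, its MISE exceeds that of the empirical distribution function by at most $n^{-c2^n}$ times the length of the interval, where $c>0$ is absolute. The bound is sharp up to the value of $c$: an estimator that gains a fixed power of $1/n$ at one absolutely continuous distribution must lose $n^{-C2^n}$ at some distribution with a polynomial density.

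**Key-Words:**

- *distribution function estimation; boundary kernels; MISE expansion; oracle inequality; admissibility.*

**AMS Subject Classification:**

- 62G05, 62G20, 62C15.

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be independent observations from an unknown distribution function $F$ carried by a known interval $[a,b]$, and let $F_n$ be their empirical distribution function. An affine change of variable multiplies all integrated squared errors by the same factor, so we take $[a,b]=[0,1]$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2[0,1]$. An estimator $\check F$ is compared with $F_n$ through its excess mean integrated squared error

$$\Delta(\check F;F)=\mathrm E\|\check F-F\|^2-\mathrm E\|F_n-F\|^2=\mathrm E\|\check F-F\|^2-\frac1n\int F(x)(1-F(x))\,dx ,$$

and we call $-\Delta$ its gain.

Let $K$ be a bounded symmetric density with support $[-1,1]$ and distribution function $\bar K$. Tenreiro [26] studies the kernel estimator $\tilde F_{nh}$ in which $K$ is replaced, within distance $h$ of the end points, by second order boundary kernels $K^\ell(\cdot\,;\alpha)$, $\ell=L,R$, with $\int_0^1(\int|K^\ell(u;\alpha)|du)^2d\alpha<\infty$. His Theorem 4.1 states that, if $F$ is absolutely continuous, its restriction to $[0,1]$ is twice continuously differentiable, and $h\to0$, then

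$$\Delta(\tilde F_{nh};F)=-\frac{2h}{n}\int u\bar K(u)K(u)du+\frac{h^4}{4}\Big(\int u^2K(u)du\Big)^2\|F''\|^2+O(n^{-1}h^2)+o(h^4).\tag{1.1}$$

Thus the expansion of Swanepoel [24] and Jones [16] survives jumps of the density at the end points, and the best gain in (1.1) at a non-uniform $F$ has order $n^{-4/3}$. For suitable boundary kernels the estimate is a proper distribution function.

Expansion (1.1) is extended to a larger family of boundary kernels in Tenreiro [27]. Other smoothers adapted to a boundary are studied by Leblanc [17] and Mombeni, Mansouri and Akhoond [19]. Larger gains, of order $n^{-1-1/(2r-1)}$ when $F$ has $r$ derivatives, go back to Reiss [21] and Falk [10]. The corresponding second order minimax and adaptive theory is due to Golubev and Levit [11, 12]. For very smooth distributions see Berg and Politis [1] and Chacón, Monfort and Tenreiro [7].

These results concern a fixed distribution or a bounded smoothness class, and they do not show that smoothing is safe at a given sample size. Indeed, fix $n$ and $h\le1/4$, and let $F$ approach the unit mass at $1/2$ through distributions covered by (1.1). We find

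$$\sup_F\Delta(\tilde F_{nh};F)\ge h\int\{\bar K(u)-I(u\ge0)\}^2du .$$

So a deterministic bandwidth of the optimal order risks a loss of order $n^{-1/3}$ for a gain of order $n^{-4/3}$. Data-driven shrinkage of a Hilbert space valued mean can be controlled up to a power of $1/n$ (see Muandet et al. [20]). The loss cannot be removed altogether, because $F_n$ is admissible (Cohen and Kuo [8]). We have found no earlier determination of how small it can be made. We show that the answer is $n^{-\Theta(2^n)}$, and that this is compatible with a larger gain than that in (1.1).

Section 2 defines a proper distribution function estimator $\hat F_n$ that needs no bandwidth. Section 3 gives a MISE inequality valid for every distribution on $[0,1]$ and every $n$ above an absolute constant. It implies that $\hat F_n$ never loses more than $n^{-c2^n}$, and that it is strictly better than $F_n$ whenever the standard deviation of $F$ is at least $n^{-3}$. In Section 4 we deduce an upper bound of the form (1.1) in which, under the same assumption on $F$, the term of order $h^4$ is absent. The orders of the resulting gains are familiar from the works cited above. What is new is that they are obtained together with the uniform bound. In Section 5 we prove that the uniform bound is optimal up to the constant $c$, and that the estimator used in the simulations of [26] cannot attain it with any bandwidth selector that preserves its gain. The proofs are collected in Section 6.

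Our purpose is theoretical. The constants have not been optimised, and the sample size from which the upper bounds apply is far beyond practical values.

## 2. A SAFEGUARDED SHRINKAGE ESTIMATOR

Write $e_y=I(y\le\cdot)$, so that $F_n=n^{-1}\sum_ie_{X_i}$ and $F=\mathrm Ee_{X_1}$. For a bounded $L_2$-valued statistic $D$ we have

$$\Delta(F_n+D;F)=\mathrm E\|D\|^2+2\,\mathrm E\langle D,F_n-F\rangle.\tag{2.1}$$

We use two corrections of $F_n$. The first produces the gain, and the second pays for the small losses of the first. Throughout, $n>200$,

$$M=180,\qquad q=n^{1/10},\qquad k_n=n-M-1,$$

and $0/0=0$. Points are called *separated* if their mutual distances are at least $n^{-3}$. For a list $\mathbf x=(x_1,\dots,x_l)$ in $[0,1]$, let $\kappa(\mathbf x)$ be the largest number of separated points in it, and put $\nu(\mathbf x)=l-\kappa(\mathbf x)$. Thus $\nu$ counts near ties. A statistic written without its argument is evaluated at $(X_1,\dots,X_n)$.

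### 2.1. Blockwise shrinkage

Let $L_k(x)=\sqrt{2k+1}\,P_k(2x-1)$ be the orthonormal Legendre polynomials on $[0,1]$. Approximation by polynomials requires no condition at the end points, so they play here the role of the boundary kernels. For $j\ge1$, let $\Pi_j$ be the orthogonal projection onto the span of $\{L_k:j^2\le k<(j+1)^2\}$, and put

$$\rho_j=\max_{0\le y\le1}\|\Pi_je_y\|,\qquad \xi_j(y)=\Pi_je_y/\rho_j .$$

For a list $\mathbf x$ of length $l\in\{n,n+1\}$ define

$$u_j=\frac1l\sum_{i=1}^l\xi_j(x_i),\quad s_j=n\|u_j\|^2,\quad t_j=\frac1l\sum_{i=1}^l\|\xi_j(x_i)\|^2,\quad \lambda_j=\sup_{\|v\|=1}\frac1l\sum_{i=1}^l\langle v,\xi_j(x_i)\rangle^2,$$

and

$$w_j=\frac{t_j}{s_j\vee t_j}\cdot\Big(1\vee\frac{s_j}{q}\Big)^{-M}\cdot\exp\big\{-q^2(q^{-1}+6M\lambda_j-t_j)_+\big\}\cdot q^{-\nu}I(\nu\le M).\tag{2.2}$$

The first correction is

$$D_1=-\sum_{j\ge1}w_j\,\Pi_jF_n .$$

The first of the four factors in (2.2) is a positive-part James–Stein weight [14]. Applying such weights to blocks of coefficients is a standard idea (Efromovich [9], Cavalier and Tsybakov [6], Rigollet [22]). The other factors switch the shrinkage off gradually when the signal is large, when the trace $t_j$ is too small compared with the top eigenvalue $\lambda_j$ (compare Bock [2]), and when the sample has near ties.

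### 2.2. A correction between the observations

Let $\phi(y)=\min_{i\le n}|y-X_i|$. For $1\le k\le k_n$ put

$$\gamma_k=n^{-(2^m+m+7)},\qquad\text{where } m=k_n-k.$$

These numbers increase with $k$, and

$$\gamma_{k_n}=n^{-8},\qquad \gamma_{k-1}=n^{6+k_n-k}\,\gamma_k^2 .\tag{2.3}$$

The second correction is

$$D_2=-g\,\phi',\qquad g=\gamma_{\kappa\wedge k_n}.$$

It moves a little mass away from the observations, and its size is roughly squared each time $\kappa$ drops by one below $k_n$.

Finally, $\hat F_n$ is the $L_2$ projection of

$$F_n+(1-n^{-1})D_1+n^{-1}D_2$$

onto the closed convex set of nondecreasing functions from $[0,1]$ to $[0,1]$. We take the right-continuous version, equal to $0$ on $]-\infty,0[$ and to $1$ on $[1,+\infty[$. It is a distribution function for every sample.

## 3. A MISE INEQUALITY FOR ALL DISTRIBUTIONS

For any distribution $F$ on $[0,1]$, put

$$T_j=\mathrm E\|\xi_j(X_1)\|^2,\qquad \Lambda_j=\sup_{\|v\|=1}\mathrm E\langle v,\xi_j(X_1)\rangle^2,\qquad \Theta_j=n\|\Pi_jF\|^2/\rho_j^2,$$

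and $p_n(F)=n^2\,\mathrm P(|X_1-X_2|<n^{-3})$. Define

$$G_n(F)=\frac1n\sum_{j\ge1}\rho_j^2\left(\frac{T_j^2}{T_j+\Theta_j}-(6M+2)\sqrt{\Lambda_j}-2n^{-1/10}-p_n(F)\right)_+ .\tag{3.1}$$

The leading term $\rho_j^2T_j^2/\{n(T_j+\Theta_j)\}$ is at least the gain of an oracle who knows $F$ and multiplies $\Pi_jF_n$ by the best constant. Below, $n_0$ is a sufficiently large absolute constant. The two corrections are controlled by the following lemmas.

**Lemma 3.1.** *For all $n\ge n_0$ and all distributions $F$ on $[0,1]$,*

$$(1-n^{-1})\,\Delta(F_n+D_1;F)\le-G_n(F)+\tfrac12n^{-17}\,\mathrm P(\kappa\ge k_n).$$

**Lemma 3.2.** *For all $n\ge n_0$ and all distributions $F$ on $[0,1]$,*

$$\Delta(F_n+D_2;F)\le2\gamma_1^2-\mathrm Eg^2 .$$

The loss in Lemma 3.1 is proportional to the probability of the event on which $g=n^{-8}$, so the gain in Lemma 3.2 absorbs it. This leads to our main result.

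**Theorem 3.1.** *Let $n\ge n_0$ and $\delta_n=n^{-c2^n}$, with $c=2^{-182}$.*

*a) For every distribution $F$ on $[0,1]$,*

$$\mathrm E\|\hat F_n-F\|^2\le\frac1n\int F(x)(1-F(x))\,dx-G_n(F)+\delta_n .$$

*b) If $\mathrm P(|X_1-X_2|\ge n^{-3})\ge\delta_n$, and in particular if $\operatorname{Var}X_1\ge n^{-6}$, then*

$$\mathrm E\|\hat F_n-F\|^2<\frac1n\int F(x)(1-F(x))\,dx-G_n(F).$$

**Remark 3.1.** No density is assumed, and $n_0$ does not depend on $F$. Since $G_n\ge0$, the estimator $\hat F_n$ is strictly better than $F_n$ simultaneously at all the distributions in b), including the discrete and singular ones.

**Remark 3.2.** The estimate $\hat F_n$ may have jumps. Spreading its mass uniformly within each cell of a grid of mesh $\eta$ changes the MISE by at most $2\sqrt\eta$, whatever $F$ is. The proof leaves a margin in both a) and b) that does not depend on $F$. Hence, for small enough $\eta=\eta_n$, the theorem also holds for this continuous estimator.

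## 4. MISE ASYMPTOTIC BEHAVIOUR

We now put the gain in a form comparable with (1.1). Let

$$\psi(F)=\frac1\pi\int\sqrt{x(1-x)}\,dF(x),\qquad \mathbf B(F;h)=\sum_{k\ge1/h}\langle F,L_k\rangle^2 .$$

The second quantity is the squared $L_2$ distance from $F$ to the polynomials of degree less than $1/h$.

**Theorem 4.1.** *Assume that $p_n(F)\to0$, as is the case when $F$ has a square integrable density. Then, for every sequence $h=h_n\to0$ and all large $n$,*

$$\mathrm E\|\hat F_n-F\|^2\le\frac1n\int F(x)(1-F(x))\,dx-\frac hn\,\psi(F)(1+o(1))+\mathbf B(F;h).$$

*If, in addition, the restriction of $F$ to $[0,1]$ belongs to the Sobolev space $H^r$ for an integer $r\ge1$, then $\mathbf B(F;h)=o(h^{2r})$.*

The estimator does not depend on $h$, so the bound may be optimised separately for each $F$. No derivative of $F$ is required to vanish at an end point.

**Corollary 4.1.** *Let $F$ be absolutely continuous.*

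*a) If its restriction to $[0,1]$ is in $H^r$, with $r\ge1$ an integer, then $n^{1+1/(2r-1)}\Delta(\hat F_n;F)\to-\infty$.*

*b) If this restriction is analytic on $[0,1]$, then $\limsup\,(n\log n)\Delta(\hat F_n;F)<0$. If it is a polynomial, then $\limsup n\Delta(\hat F_n;F)<0$.*

*c) If this restriction is twice continuously differentiable and $F$ is not uniform, then, for all kernels as in (1.1) and every deterministic sequence $h\to0$,*

$$n^{4/3}\big\{\mathrm E\|\tilde F_{nh}-F\|^2-\mathrm E\|\hat F_n-F\|^2\big\}\to+\infty .$$

**Remark 4.1.** Part c) covers the asymptotically optimal bandwidth of [26, Theorem 4.2], which depends on the unknown $\|F''\|$. At the uniform distribution, both $\hat F_n$ and $\tilde F_{nh}$ with a suitable fixed $h$ gain an amount of order $n^{-1}$. We do not claim that our constant is the better one there.

## 5. LOWER BOUNDS AND BANDWIDTH SELECTION

Let $\mathcal P$ be the set of distributions on $[0,1]$ with a strictly positive polynomial density. All of them satisfy the assumptions of (1.1). The next theorem is a quantitative form of the admissibility of $F_n$. Its proof adds error bounds to the stepwise Bayes method (see Johnson [15], Brown [4], and Meeden, Ghosh and Vardeman [18]).

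**Theorem 5.1.** *Let $n\ge2$ and $A>0$, and let $\check F$ be any estimator. If $\Delta(\check F;F_0)\le-n^{-A}$ for some absolutely continuous $F_0$ on $[0,1]$, then*

$$\sup_{F\in\mathcal P}\Delta(\check F;F)>n^{-(2A+24)2^n}.$$

Taking $A=3/2$, and using Theorem 3.1 and Corollary 4.1 a) for the upper bound, we obtain the least worst-case cost of a gain of the size given by (1.1).

**Corollary 5.1.** *Fix $C>0$ and a distribution $F_0$ satisfying the assumptions of (1.1). Let*

$$\delta_n^*=\inf\Big\{\sup_F\Delta(\check F;F)\ :\ \Delta(\check F;F_0)\le-Cn^{-4/3}\Big\},$$

*where the supremum is over any fixed class of distributions on $[0,1]$ that contains $\mathcal P$. For all large $n$,*

$$n^{-27\cdot2^n}\le\delta_n^*\le n^{-c2^n}.$$

*In particular, $\log_2\log(1/\delta_n^*)=n+\log_2\log n+O(1)$.*

The upper bound is attained by the same estimator for all $F_0$ and $C$.

One may ask whether a good bandwidth selector would make the boundary kernel estimator equally safe. Consider the boundary kernels $K(u/\alpha)/\alpha$ used in the simulations of [26], for which

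$$\tilde F_{nh}(x)=\frac1n\sum_{i=1}^n\bar K\Big(\frac{x-X_i}{\min(h,x,1-x)}\Big),\qquad 0<x<1.\tag{5.1}$$

The answer is negative for every selector. This includes reference distribution rules and the cross-validation method of Bowman, Hall and Prvan [3].

**Theorem 5.2.** *Let $F_0$ have a bounded density, and let $n$ be sufficiently large in terms of $F_0$ and $K$. If $\hat h$ is any statistic with values in $]0,1/2]$ for which the estimator (5.1) satisfies $\Delta(\tilde F_{n\hat h};F_0)\le-n^{-2}$, then*

$$\sup_{F\in\mathcal P}\Delta(\tilde F_{n\hat h};F)\ge n^{-12n}.$$

## 6. PROOFS

We put $N=n+1$ and let $X_N$ be a further independent observation from $F$. We begin with two auxiliary results.

**Lemma 6.1.** *The sequence $j^3\rho_j^2$ is bounded away from zero and infinity. If $F$ is continuous on $\mathbb R$, then $j^3\rho_j^2T_j\to2\psi(F)$ and $\Lambda_j\to0$ as $j\to\infty$.*

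**Proof:** Write $2y-1=\cos\vartheta$ with $\vartheta\in[0,\pi]$. From $(2k+1)P_k=(P_{k+1}-P_{k-1})'$ we get

$$\langle e_y,L_k\rangle=\frac{P_{k-1}(\cos\vartheta)-P_{k+1}(\cos\vartheta)}{2\sqrt{2k+1}},\qquad k\ge1.$$

In particular $\rho_j>0$. We use two classical facts (Szegő [25], Sections 7.33 and 8.21). The first is Stieltjes' bound $\sup_{[-1,1]}|P_{k-1}-P_{k+1}|=O(k^{-1/2})$. It gives $\sup_y|\langle e_y,L_k\rangle|=O(k^{-1})$, and hence $\rho_j^2=O(j^{-3})$. The second is Laplace's formula: for fixed $\vartheta\in\,]0,\pi[$,

$$P_k(\cos\vartheta)=\Big(\frac{2}{\pi k\sin\vartheta}\Big)^{1/2}\cos\big((k+\tfrac12)\vartheta-\tfrac\pi4\big)+O(k^{-3/2}).$$

It gives

$$k\langle e_y,L_k\rangle=(\pi^{-1}\sin\vartheta)^{1/2}\sin\big((k+\tfrac12)\vartheta-\tfrac\pi4\big)+O(k^{-1}).$$

The $j$th block contains $2j+1$ indices, all asymptotic to $j^2$. Sums of $e^{\mathrm ik\omega}$ over consecutive $k$ are bounded when $\omega\notin2\pi\mathbb Z$. Since $\sin\vartheta=2\sqrt{y(1-y)}$, it follows that

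$$j^3\langle\Pi_je_y,\Pi_je_{y'}\rangle\to\frac2\pi\sqrt{y(1-y)}\;I(y=y'),\qquad y,y'\in\,]0,1[,$$

and the left side is uniformly bounded. Taking $y=y'=1/2$ gives the lower bound for $j^3\rho_j^2$.

For continuous $F$, dominated convergence gives the limit of $j^3\rho_j^2T_j$, and also $\mathrm E\langle\xi_j(X_1),\xi_j(X_2)\rangle^2\to0$. This expectation is the squared Hilbert–Schmidt norm of $\mathrm E\,\xi_j(X_1)\otimes\xi_j(X_1)$, so it is at least $\Lambda_j^2$. □

The next lemma is deterministic. Fix a block and drop its index $j$. Given $x_1,\dots,x_N\in[0,1]$, write $\xi_i=\xi(x_i)$. Denote by $\bar u,\bar s,\bar t,\bar\lambda,\bar\nu,\bar w$ the statistics of the whole list, and by $u_i,s_i,t_i,\lambda_i,\nu_i,w_i$ those of the list with $x_i$ deleted. Put

$$\Xi=\frac1N\sum_{i=1}^N\big\{w_i^2s_i+2n\,w_i\langle u_i,\xi_i-u_i\rangle\big\},\qquad H=\bar w\,(\bar t-6M\bar\lambda-q^{-1})_+ .$$

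**Lemma 6.2.** *For $n\ge n_0$, every block and every list,*

$$\Xi\le-H+6n^{-17}I(\bar\nu\le M+1).$$

**Proof:** All the constants implied by $O(\cdot)$ in this proof are absolute. Recall that $n=q^{10}$, $q^{-M}=n^{-18}$ and $\|\xi_i\|\le1$.

*Step 1: the effect of deleting a point.* Let $v_i=\xi_i-\bar u$ and $z_i=\langle\bar u,v_i\rangle$. Then $\|v_i\|\le2$, $u_i=\bar u-v_i/n$ and $\xi_i-u_i=Nv_i/n$. Therefore

$$\Xi=\frac1N\sum_iw_i^2s_i+2\sum_iw_iz_i-\frac2n\sum_iw_i\|v_i\|^2 .\tag{6.1}$$

The $z_i$ are the centred values of $\langle\bar u,\xi_i\rangle$, so

$$\sum_iz_i=0,\qquad\sum_iz_i^2\le N\bar\lambda\bar s/n .\tag{6.2}$$

We have $s_i=\bar s-2z_i+\|v_i\|^2/n$. Also, deleting one of $N$ numbers in $[0,1]$ changes their mean by at most $1/n$. Hence

$$|s_i-\bar s|\le2|z_i|+4/n,\qquad|t_i-\bar t|\le1/n,\qquad|\lambda_i-\bar\lambda|\le1/n.\tag{6.3}$$

Clearly $\nu_i\in\{\bar\nu-1,\bar\nu\}$. Call $i$ *exceptional* if another point of the list is at distance less than $n^{-3}$ from $x_i$. If $i$ is not exceptional, then $x_i$ can be added to any separated set of other points, so $\nu_i=\bar\nu$.

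There are at most $3\bar\nu$ exceptional indices. To see this, fix a largest separated set. There are $\bar\nu$ points outside it. Each of them is at distance less than $n^{-3}$ from at most two points of the set, and every exceptional point of the set arises in this way.

*Step 2: small weights.* If $\bar\nu\ge M+2$, all the weights vanish and $\Xi=H=0$. If $\bar w,w_1,\dots,w_N$ are all at most $q^{-M}$, the definitions give

$$\Xi+H\le(n+4n+1)q^{-M}\le6n^{-17}.$$

It remains to prove that $\Xi\le-H$ when one of these weights exceeds $q^{-M}$.

*Step 3: stability of the weights.* All four factors in (2.2) are at most one. So a list whose weight exceeds $q^{-M}$ has

$$s<q^2,\qquad t>q^{-1}+6M\lambda-Mq^{-2}\log q,\qquad\nu<M.$$

Using (6.3) and $|\sqrt{s_i}-\sqrt{\bar s}|\le2/\sqrt n$, we obtain for $n\ge n_0$

$$\bar s\le2q^2,\qquad\bar t\ge6M\bar\lambda+(2q)^{-1},\qquad\bar\nu\le M.\tag{6.4}$$

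In particular, $\bar w>0$, the indicator in (2.2) equals one for all the lists concerned, and $|z_i|\le2\|\bar u\|\le3q^{-4}$.

Put $\sigma=s\vee t$. As $t\le1\le q$, the product of the first three factors in (2.2) is

$$\omega=t\,\sigma^{-1}(1\vee\sigma/q)^{-M}\exp\{-q^2(q^{-1}+6M\lambda-t)_+\}.$$

By (6.3) and (6.4),

$$|\sigma_i/\bar\sigma-1|\le2|z_i|/\bar\sigma+O(q^{-9})=O(q^{-3}),\qquad|t_i/\bar t-1|=O(q^{-9}).$$

The argument of the exponential changes by $O(q^{-8})$ when $x_i$ is deleted. Thus

$$|\log(\omega_i/\bar\omega)|\le(M+1)|\log(\sigma_i/\bar\sigma)|+O(q^{-8}).$$

Let $\tau_i=w_i/\bar w-1$. Since $2(M+1)<3M$, for $n\ge n_0$ and non-exceptional $i$ we have

$$|\tau_i|\le3M|z_i|/\bar\sigma+O(q^{-8})=O(q^{-3}).\tag{6.5}$$

For the at most $3M$ exceptional indices, $|\tau_i|\le2q$. It follows that $N^{-1}\sum_i|\tau_i|=O(q^{-3})$.

*Step 4: the three terms of (6.1).* Since $w_is_i\le t_i\le\bar t+1/n$,

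$$\frac1N\sum_iw_i^2s_i\le\bar w\{\bar t+O(q^{-3})\}.$$

By (6.2), (6.5) and $\bar s\le\bar\sigma$,

$$2\sum_iw_iz_i=2\bar w\sum_i\tau_iz_i\le2\bar w\Big\{3M\bar\lambda\frac Nn+N\,O(q^{-12})+O(q^{-3})\Big\}=\bar w\{6M\bar\lambda+O(q^{-2})\}.$$

Finally, $N^{-1}\sum_i\|v_i\|^2=\bar t-\bar s/n$, so

$$\frac2n\sum_iw_i\|v_i\|^2\ge2\bar w\{\bar t-O(q^{-3})\}.$$

Together these give $\Xi\le-\bar w\{\bar t-6M\bar\lambda-(2q)^{-1}\}$ for $n\ge n_0$. The expression in braces is nonnegative by (6.4), and it exceeds $\bar t-6M\bar\lambda-q^{-1}$. Hence $\Xi\le-H$. □

**Proof of Lemma 3.1:** Let $\Xi_j$ and $H_j$ be the quantities of Lemma 6.2 for the $j$th block and the list $(X_1,\dots,X_N)$. We have $\Pi_jF_n=\rho_ju_j$ and $\Pi_jF=\rho_j\mathrm E\xi_j(X_N)$. By (2.1), the orthogonality of the blocks and exchangeability,

$$\Delta(F_n+D_1;F)=\sum_j\rho_j^2\,\mathrm E\big\{w_j^2\|u_j\|^2+2w_j\langle u_j,\xi_j(X_N)-u_j\rangle\big\}=\frac1n\sum_j\rho_j^2\,\mathrm E\Xi_j .$$

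The series converge absolutely, because $\sum_j\rho_j^2<\infty$ by Lemma 6.1. The event $\bar\nu\le M+1$ implies $\kappa(X_1,\dots,X_n)\ge k_n$. Taking $n_0\ge12\sum_j\rho_j^2$, we get from Lemma 6.2

$$\Delta(F_n+D_1;F)\le-\frac1n\sum_j\rho_j^2\,\mathrm EH_j+\tfrac12n^{-17}\,\mathrm P(\kappa\ge k_n).\tag{6.6}$$

We now bound $\mathrm EH_j$ from below, again dropping $j$. With $\bar\sigma=\bar s\vee\bar t$, we claim that

$$H\ge\bar t^{\,2}/\bar\sigma-6M\bar\lambda-q^{-1}-I(\bar\nu>0).\tag{6.7}$$

The right side is nonpositive if $\bar\nu>0$, if $\bar s>q$, or if $\bar t\le6M\bar\lambda+q^{-1}$. In the remaining case $\bar w=\bar t/\bar\sigma\le1$, and (6.7) is immediate.

A union bound gives $\mathrm P(\bar\nu>0)\le p_n(F)$. Bounding the operator norm of $N^{-1}\sum_i\xi_i\otimes\xi_i-\mathrm E\,\xi_1\otimes\xi_1$ by its Hilbert–Schmidt norm gives $\mathrm E\bar\lambda\le\Lambda+N^{-1/2}$.

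Next, let $Z=N^{-1}\sum_{i\ne l}\langle\xi_i,\xi_l\rangle$. Then $\bar s\le N\|\bar u\|^2=\bar t+Z$ and $\mathrm EZ=\Theta$. The variance formula for U-statistics yields

$$\operatorname{Var}Z\le4n\,\mathrm E\langle\xi_1,\mathrm E\xi_1\rangle^2+2\,\mathrm E\langle\xi_1,\xi_2\rangle^2\le4\Lambda\Theta+2\Lambda T .$$

Hence $\mathrm E\bar\sigma\le T+\mathrm EZ_+\le T+\Theta+2\sqrt{\Lambda(T+\Theta)}$. By the Cauchy–Schwarz inequality and $T\le1$,

$$\mathrm E\frac{\bar t^{\,2}}{\bar\sigma}\ge\frac{T^2}{\mathrm E\bar\sigma}\ge\frac{T^2}{T+\Theta}\Big(1-2\sqrt{\frac{\Lambda}{T+\Theta}}\Big)\ge\frac{T^2}{T+\Theta}-2\sqrt\Lambda .$$

We have $0\le H\le1$ and $\Lambda\le\sqrt\Lambda$, and $6MN^{-1/2}+n^{-1}\le q^{-1}$ for $n\ge n_0$. Therefore $(1-n^{-1})\mathrm EH_j$ is at least the $j$th positive part in (3.1). Multiplying (6.6) by $1-n^{-1}$ completes the proof. □

**Proof of Lemma 3.2:** We have $|\phi'|=1$ almost everywhere, $\langle D_2,e_y\rangle=g\{\phi(y)-\phi(1)\}$, and $\phi(X_i)=0$ for $i\le n$. So (2.1) becomes

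$$\Delta(F_n+D_2;F)=\mathrm Eg^2-2\,\mathrm E\{g\,\phi(X_N)\}.\tag{6.8}$$

For $2\le k\le k_n$ put $R_k=\mathrm E\{\phi(X_N)I(\kappa\ge k-1)\}$. We show that

$$\mathrm P(\kappa\ge k)\le n^{5+k_n-k}R_k .\tag{6.9}$$

By the neighbourhood of a point we mean the open interval of radius $n^{-3}/2$ around it. Separated points have disjoint neighbourhoods.

Suppose first that $k>N/2$. We use the leave-one-out argument familiar from the estimation of unobserved probability mass (Good [13], Robbins [23]). On $\{\kappa\ge k\}$, choose $k$ separated points among $X_1,\dots,X_N$. Fewer than $k$ points remain, so the neighbourhood of some chosen point contains no other point. Deleting that point leaves at least $k-1$ separated points. Summing over the $N$ possible deletions and using exchangeability, we get

$$NR_k\ge\tfrac12n^{-3}\,\mathrm P(\kappa\ge k),$$

which implies (6.9).

Now let $2\le k\le N/2$, and let $\mathcal A$ be the event that $X_1,\dots,X_{k-1},X_N$ are separated. Then $\mathrm P(\kappa\ge k)\le2^n\mathrm P(\mathcal A)$. On $\mathcal A$, at least one of the $k$ neighbourhoods has $F$-probability at most $1/2$. By symmetry, with probability at least $\mathrm P(\mathcal A)/k$, the event $\mathcal A$ occurs and the neighbourhood of $X_N$ has this property. Conditionally, $X_k,\dots,X_n$ then all avoid that neighbourhood with probability at least $2^{-n}$. When they do, $\phi(X_N)\ge n^{-3}/2$ and $\kappa\ge k-1$. Therefore

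$$\mathrm P(\kappa\ge k)\le2n^44^nR_k .$$

For $n\ge n_0$ we have $k_n-k\ge n/4$ and $4^n\le n^{n/4}$, so (6.9) holds in this case too.

By (2.3) and (6.9), $\gamma_k^2\,\mathrm P(\kappa\ge k)\le n^{-1}\gamma_{k-1}R_k$. Also $\gamma_{k-1}I(\kappa\ge k-1)\le g$. Hence

$$\mathrm Eg^2\le\gamma_1^2+\sum_{k=2}^{k_n}\gamma_k^2\,\mathrm P(\kappa\ge k)\le\gamma_1^2+\mathrm E\{g\,\phi(X_N)\}.$$

Substituting this in (6.8) gives the result. □

**Proof of Theorem 3.1:** Projection onto a closed convex set containing $F$ does not increase the distance to $F$. We use the convexity of the squared norm, Lemmas 3.1 and 3.2, and the inequality $\mathrm Eg^2\ge n^{-16}\mathrm P(\kappa\ge k_n)$. They give

$$\Delta(\hat F_n;F)\le-G_n(F)+\frac1n\Big(2\gamma_1^2-\frac12\mathrm Eg^2\Big).\tag{6.10}$$

Since $k_n-2=n-183$, the definition of $\gamma_k$ gives $\gamma_1^2=n^{-2}\delta_n\gamma_2^2$. This proves a).

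Moreover, $\mathrm Eg^2\ge\gamma_2^2\,\mathrm P(|X_1-X_2|\ge n^{-3})$. Under the assumption of b), the last term of (6.10) is therefore at most $n^{-1}(2-n^2/2)\gamma_1^2<0$. Finally,

$$2\operatorname{Var}X_1=\mathrm E(X_1-X_2)^2\le n^{-6}+\mathrm P(|X_1-X_2|\ge n^{-3}),$$

and $n^{-6}\ge\delta_n$. So $\operatorname{Var}X_1\ge n^{-6}$ is sufficient for b). □

**Proof of Theorem 4.1:** If $F$ has a density $f\in L_2$, the density of $X_1-X_2$ is bounded by $\|f\|^2$, so $p_n(F)\le2\|f\|^2/n$.

Whenever $p_n(F)\to0$, the distribution has no atoms, $\psi(F)>0$, and Theorem 3.1 b) applies for large $n$. Let $J=\lceil h^{-1/2}\rceil$. In (3.1), keep only the terms with $j\ge J$, and use $T_j^2/(T_j+\Theta_j)\ge T_j-\Theta_j$. As $\sup_{j\ge J}\Lambda_j\to0$, we obtain

$$G_n(F)\ge\frac1n\sum_{j\ge J}\rho_j^2T_j-\sum_{j\ge J}\|\Pi_jF\|^2-\frac{o(1)}n\sum_{j\ge J}\rho_j^2 .$$

By Lemma 6.1, the first sum equals $\psi(F)h(1+o(1))$ and the third is $O(h)$. The second is at most $\mathbf B(F;h)$. This proves the inequality.

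For the last assertion, the Legendre projection estimate of Canuto and Quarteroni [5] states that $\mathbf B(\varphi;h)\le C_rh^{2r}\|\varphi\|_{H^r}^2$ for $\varphi\in H^r$ and small $h$. For a polynomial $p$ we have $\mathbf B(F;h)=\mathbf B(F-p;h)$ once $1/h>\deg p$. Polynomials are dense in $H^r$, so $\mathbf B(F;h)=o(h^{2r})$. □

**Proof of Corollary 4.1:** In every case the density is square integrable. For a), take $h=Cn^{-1/(2r-1)}$ in Theorem 4.1. The upper limit of $n^{1+1/(2r-1)}\Delta(\hat F_n;F)$ is then at most $-C\psi(F)$, and $C$ is arbitrary.

For analytic $F$, Bernstein's theorem on polynomial approximation gives $\mathbf B(F;h)=O(e^{-c'/h})$ for some $c'>0$, and we take $h=c'/(2\log n)$. For polynomial $F$, Lemma 6.1 provides a fixed $j$ with $\Theta_j=0$ and $T_j>(6M+2)\sqrt{\Lambda_j}$. This block alone gives $\liminf nG_n(F)>0$, and b) follows from Theorem 3.1 b).

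In c) we have $\|F''\|>0$, so (1.1) shows that $n^{4/3}\Delta(\tilde F_{nh};F)$ is bounded below. It remains to apply a) with $r=2$. □

**Proof of Theorem 5.1:** Put $\delta=n^{-(2A+24)2^n}$ and suppose that $\Delta(\check F;F)\le\delta$ on $\mathcal P$. We show that $\Delta(\check F;F_0)>-n^{-A}$ for every absolutely continuous $F_0$.

Truncating $\check F$ to $[0,1]$ and averaging it over the permutations of the sample do not increase $\Delta$ at any $F$. So we may assume that $D=\check F-F_n$ is symmetric in the observations and that $|D|\le1$. Then $\Delta(\check F;\cdot)$ is continuous for the $L_1$ distance between densities. As $\mathcal P$ is dense for this distance, $\Delta(\check F;F)\le\delta$ for all absolutely continuous $F$.

*Step 1: constants.* For $m\ge0$ let

$$\alpha_m=(A+12)2^m-3m-10,\qquad\beta_m=n^{-\alpha_m},\qquad\theta_m=n^{-3m-4}\beta_m .$$

Then $\alpha_0=A+2$, $\alpha_{m+1}-\alpha_m=\alpha_m+3m+7$, and $\delta\le\beta_{n+1}$. The increments of $\alpha_m$ increase, so for $j\ge1$

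$$\alpha_{m+j}\ge\alpha_m+j(\alpha_m+3m+7)\ge2\alpha_m+(j-1)(\alpha_m+3m+4)+3m+3j+3 .$$

Since $n\ge2$, this yields

$$2^{m+2}n^{2(m+j)}\theta_m^{1-j}\beta_{m+j}\le2^{-j-1}\beta_m^2,\qquad j\ge1.\tag{6.11}$$

*Step 2: a family of priors.* Let $\eta=\theta_n^2$. Let $Q_1,\dots,Q_n$ be absolutely continuous distribution functions on $[0,1]$, not necessarily distinct, each carried by an interval of length at most $\eta$. For a vector of labels $\ell\in\{1,\dots,n\}^n$, take the $X_i$ independent with laws $Q_{\ell_i}$. By symmetry, $(\mathrm E\|D\|^2)^{1/2}$ depends only on the vector $\mathbf n=(n_1,\dots,n_n)$ of label counts. Call it $d(\mathbf n)$, and let $d_k$ be its maximum over the count vectors with exactly $k$ nonzero entries.

Fix $k$, put $m=n-k$ and $\theta=\theta_m$, and let $S$ be the support of a count vector attaining $d_k$. Draw $(p_i)_{i\in S}$ from the Dirichlet distribution with all parameters equal to $\theta$. Then draw $n$ independent labels from $p$, and draw the observations as above. Given $p$, the observations are a sample from the absolutely continuous distribution $F_p=\sum_{i\in S}p_iQ_i$. Moreover,

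$$\mathrm E(F_p\mid\ell,X_1,\dots,X_n)=\sum_{i\in S}\frac{n_i+\theta}{n+k\theta}\,Q_i .$$

This function is within $k\theta/n\le\theta$ of $n^{-1}\sum_iQ_{\ell_i}$ in the supremum norm. The latter is within $\sqrt\eta$ of $F_n$ in $L_2$. Averaging (2.1) over $p$, we obtain

$$\mathrm E\,\Delta(\check F;F_p)\ge\mathrm E\Big\{\|D\|^2-2\theta\int_0^1|D|-2\sqrt\eta\,\|D\|\Big\}.\tag{6.12}$$

As $\sqrt\eta\le\theta$, it follows that

$$\delta\ge\sum_{\mathbf n}\pi(\mathbf n)\{d(\mathbf n)^2-4\theta\,d(\mathbf n)\},\qquad\pi(\mathbf n)=W\prod_{i\in S}\frac{(\theta)_{n_i}}{n_i!},\quad W=\frac{n!}{(k\theta)_n}.\tag{6.13}$$

Here the sum is over the count vectors supported in $S$, and $(x)_l=x(x+1)\cdots(x+l-1)$.

*Step 3: induction on $k$.* We have $W\ge1$, because $k\theta\le1$. For $l\ge1$,

$$2^{1-l}\theta\le\theta/l\le(\theta)_l/l!\le\theta .$$

Hence the vector attaining $d_k$ has probability at least $W2^{-m}\theta^k$, and a vector with $k-j$ nonzero entries has probability at most $W\theta^{k-j}$. The number of vectors of the latter kind is $\binom kj\binom{n-1}{m+j}\le n^{2(m+j)}$. Dividing (6.13) by $W2^{-m}\theta^k$, we find

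$$d_k^2\le2^m\theta^{-k}\delta+\sum_{j=0}^{k-1}2^{m+2}n^{2(m+j)}\theta^{1-j}d_{k-j}.\tag{6.14}$$

We claim that $d_k\le\beta_{n-k}$ for $k=1,\dots,n$. Suppose this is known for all smaller indices, which is no assumption when $k=1$. The term $j=0$ in (6.14) is at most $\beta_md_k/4$. By (6.11), the term with index $j\ge1$ is at most $2^{-j-1}\beta_m^2$. By (6.11) with $j=k+1$, and since $\delta\le\beta_{n+1}$, the term containing $\delta$ is at most $2^{-k-2}\beta_m^2$. Thus

$$d_k^2\le\tfrac14\beta_md_k+\tfrac12\beta_m^2,$$

which forces $d_k\le\beta_m$. The claim is proved.

*Step 4: conclusion.* For $k=n$ the claim says that $\mathrm E\|D\|^2\le\beta_0^2$ whenever the $X_i$ are independent with laws $Q_i$, for any $Q_1,\dots,Q_n$ as in Step 2. Partition $[0,1]$ into finitely many intervals of length at most $\eta$. Conditionally on the intervals in which its points fall, a sample from $F_0$ has a law of this form. Hence $\mathrm E_{F_0}\|D\|^2\le\beta_0^2$. By (2.1),

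$$\Delta(\check F;F_0)\ge-2\beta_0=-2n^{-A-2}>-n^{-A}.\qquad\square$$

**Proof of Theorem 5.2:** Let $D=\tilde F_{n\hat h}-F_n$, $\zeta=n^{-6}$ and $K^*=\sup K\ge1/2$. We first show that, for every sample contained in $[\zeta,1-\zeta]$,

$$\int_0^1|D|\le256K^*n^9\|D\|^2 .\tag{6.15}$$

Fix the sample and write $h=\hat h$. The $i$th summand in (5.1) differs from $e_{X_i}$ only within distance $h$ of $X_i$, so $\int|D|\le2h$.

On $[\zeta/2,1-\zeta/2]$ we have $\min(h,x,1-x)\ge\zeta h$. Differentiation of (5.1) shows that $\tilde F_{nh}$ is Lipschitz there with constant $2K^*/(\zeta h)$. The function $F_n$ is nondecreasing and jumps by at least $1/n$ at $X_1$. Consequently $|D|\ge1/(4n)$ on an interval of length $\zeta h/(8nK^*)$ on one side of $X_1$. This gives $\|D\|^2\ge h/(128K^*n^9)$, and (6.15) follows.

By (2.1) and the hypothesis, $\mathrm E_{F_0}\|D\|^2\ge n^{-4}/4$. A sample from $F_0$ has a point outside $[\zeta,1-\zeta]$ with probability $O(n^{-5})$. Condition on the cells of a partition as in Step 4 above. For large $n$ and any $\eta>0$, we find absolutely continuous $Q_1,\dots,Q_n$, carried by subintervals of $[\zeta,1-\zeta]$ of length at most $\eta$, such that $\mathrm E\|D\|^2\ge n^{-4}/8$ under their product.

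Now use the prior of Step 2 with $S=\{1,\dots,n\}$ and $\theta=n^{-10}$. Inequality (6.12) holds for any $\theta$ and $\eta$, and it does not require $D$ to be symmetric. By (6.15), its right side is at least $\frac12\mathrm E\|D\|^2-2\sqrt\eta$ for large $n$. The label vector $(1,\dots,n)$ has probability $\theta^n/(n\theta)_n\ge n^{-11n}$. As in the previous proof, the supremum of $\Delta$ over $\mathcal P$ equals its supremum over all absolutely continuous distributions. Letting $\eta\to0$, we conclude that, for large $n$,

$$\sup_{F\in\mathcal P}\Delta(\tilde F_{n\hat h};F)\ge\tfrac1{16}\,n^{-11n-4}\ge n^{-12n}.\qquad\square$$
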